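# A Short Proof of Strong Consistency for the Linearized Errors-In-Variables Neural Network Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** — Van Gorp, Schoukens and Pintelon state that a neural network trained on noisy inputs and outputs with the linearized Errors-In-Variables cost function converges almost surely to the true parameters. This paper proves that theorem from one identity, one inequality and the scalar strong law of large numbers. The setting is independent noise with known variances and bounded fourth moments, a persistent excitation, a smooth network, a compact parameter set and bounded inputs. The original statement omits the last two conditions, and examples show that neither can simply be deleted. A third example shows that the accompanying claim of a smaller bias for the cost function without linearization is false in general.

**Keywords** — Errors-In-Variables, Neural Network Identification, Strong consistency

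## I. INTRODUCTION

An identification method is strongly consistent if its estimates tend to the true parameters with probability one. For a Neural Network (NN) with noisy inputs, Van Gorp, Schoukens and Pintelon [11] replace the Output Error (OE) cost function by an Errors-In-Variables (EIV) cost function. Their main result [11, Thm. 3] is the strong consistency of the linearized EIV estimator. The argument has four stages:

1) Solve for the unknown inputs and substitute them in the cost.
2) Calculate the expected cost and find its minimizer.
3) Invoke [8] for the uniform convergence of the cost to its expectation.
4) Pass from the costs to their minimizers, with reference to [10].

The difficulty lies in the two cited stages. The classical treatments of these stages work on the parameter set. Jennrich [5] covers it by small neighbourhoods, and Wu [12] uses a strong law for random continuous functions on it. The short Wald-type proof of Chafaï and Concordet [2] takes local infima and a finite subcover, and is for identically distributed observations. Linear EIV regression with a common noise covariance needs no such device. The data enter only through one moment matrix, whose convergence settles all parameter values at once (Gleser [4], Shklyar [9]).

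The contribution of this paper is to reduce the NN problem to that linear situation. Measurements with nearly equal inputs and variances share nearly the same tangent line, whatever the weights. After grouping them, the random part of the cost is controlled by finitely many $3\times3$ noise matrices that do not contain the parameters. Partitioning the sample space to obtain uniformity is an old idea, see Ranga Rao [7], and Malinvaud [6] works with the distribution of the inputs in nonlinear regression. What is offered here is its combination with the moment matrix argument, which replaces all four stages.

Section II gives the setting and Section III treats the OE cost. Section IV states the main theorem with its complete proof. Section V gives three counterexamples and Section VI gives extensions. The appendix contains only the proofs of the side results.

## II. PROBLEM STATEMENT

Let $f(\theta,u)$ be a Single Input Single Output NN with parameters $\theta\in\Theta$, and let $g=\partial f/\partial u$. Each true, nonrandom pair $(u_{0,k},y_{0,k})$ is measured $M$ times with known variances $\sigma_{u,k}^2$ and $\sigma_{y,k}^2$. The sample means are

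$$\hat u_k=u_{0,k}+n_{u,k},\qquad \hat y_k=y_{0,k}+n_{y,k},\qquad k=1,\dots,N. \tag{1}$$

The standard deviations of $n_{y,k}$ and $n_{u,k}$ are $\alpha_k=\sigma_{y,k}/\sqrt M$ and $\beta_k=\sigma_{u,k}/\sqrt M$.

*Assumption 1:* The pairs $(n_{y,k},n_{u,k})$ are independent over $k$. Their components are uncorrelated, with zero means and uniformly bounded fourth moments. All $\alpha_k$ and $\beta_k$ lie in a compact interval $S\subset(0,\infty)$. $\square$

This covers the stationary noise of [11], and allows the noise distribution to change with $k$.

*Assumption 2:* The set $\Theta$ is a compact subset of a Euclidean space, the $u_{0,k}$ lie in a compact interval $U$, and $f$ and $g$ are continuous on $\Theta\times U$. $\square$

The continuity holds for every feedforward NN with continuously differentiable transfer functions. Assumption 2 is not written out in [11], but Section V shows that the theorem fails without it.

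Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The main proof takes one fact from probability, Kolmogorov's strong law: *if $\xi_k$ are independent with zero means and uniformly bounded variances, then $N^{-1}\sum_{k\le N}\xi_k\to0$ almost surely (a.s.).*

## III. THE OUTPUT ERROR COST FUNCTION

Define the model error, the slope and the noiseless OE cost by

$$d_k=y_{0,k}-f(\theta,u_{0,k}),\qquad g_k=g(\theta,u_{0,k}),\qquad Q_N(\theta)=\frac1N\sum_{k=1}^N d_k^2. \tag{2}$$

*Assumption 3:* There is a $\theta^*\in\Theta$ with $y_{0,k}=f(\theta^*,u_{0,k})$ for all $k$, and $\liminf_N Q_N(\theta)>0$ for every other $\theta\in\Theta$. $\square$

This is the persistent excitation condition of [11], which is needed only for $N\to\infty$.

With noisy data the OE cost is $N^{-1}\sum_k(\hat y_k-f(\theta,\hat u_k))^2$. Its linearization at the true inputs is

$$L_N(\theta)=\frac1N\sum_{k=1}^N(d_k+n_{y,k}-g_kn_{u,k})^2. \tag{3}$$

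As observed in [11], the input noise adds the term $P_N(\theta)=N^{-1}\sum_k\beta_k^2g_k^2$ to the mean of (3). The next theorem makes the resulting inconsistency precise.

*Theorem 1:* Let Assumptions 1–3 hold. Suppose that $\theta^*$ is interior to $\Theta$, that the $\theta$-gradients of $f$ and $g$ are jointly continuous, and that $\nabla P_N(\theta^*)\not\to0$. Then a.s. no sequence of minimizers of $L_N$ converges to $\theta^*$.

*Proof:* See appendix. $\square$

## IV. THE ERRORS-IN-VARIABLES COST FUNCTION

*Definition:* The linearized EIV cost, minimized over the unknown inputs, is

$$K_N(\theta)=\min_{u_1,\dots,u_N\in\mathbb R}\ \frac1N\sum_{k=1}^N(p_k^2+q_k^2) \tag{4}$$

with

$$p_k=\frac{\hat y_k-f(\theta,u_{0,k})-g_k\,(u_k-u_{0,k})}{\alpha_k},\qquad q_k=\frac{\hat u_k-u_k}{\beta_k}. \tag{5}$$

$\square$

The sign of $g_k$ in (5) comes from the Taylor expansion, while [11, Eq. (16)] prints the opposite sign. The proof covers both, since it uses only the continuity of $g$.

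*Theorem 2 (main theorem):* Under Assumptions 1–3, a.s. every sequence $\hat\theta_N\in\Theta$ with $K_N(\hat\theta_N)\le K_N(\theta^*)+o(1)$ converges to $\theta^*$. In particular,

$$\text{a.s.}\lim_{N\to\infty}\ \big[\operatorname*{argmin}_{\theta\in\Theta}K_N(\theta)\big]=\theta^*. \tag{6}$$

*Proof:* *a) The identity.* As $u_k$ varies, $(p_k,q_k)$ runs through the line

$$\alpha_kp-g_k\beta_kq=d_k+n_{y,k}-g_kn_{u,k}.$$

The squared distance from the origin to this line is $(v_k^Tw_k)^2$, where

$$s_k=\sqrt{\alpha_k^2+g_k^2\beta_k^2},\qquad v_k=\frac1{s_k}\begin{bmatrix}d_k\\ \alpha_k\\ -g_k\beta_k\end{bmatrix},\qquad w_k=\begin{bmatrix}1\\ n_{y,k}/\alpha_k\\ n_{u,k}/\beta_k\end{bmatrix}.$$

Put $X_k=w_kw_k^T-I$. Since $|v_k|^2=1+d_k^2/s_k^2$,

$$K_N(\theta)=1+\frac1N\sum_{k=1}^N\frac{d_k^2}{s_k^2}+R_N(\theta),\qquad R_N(\theta)=\frac1N\sum_{k=1}^N v_k^TX_kv_k. \tag{7}$$

By Assumption 1 the $X_k$ are independent, and their entries have zero means and bounded variances. Their eigenvalues are $|w_k|^2-1,-1,-1$, so $\|X_k\|\le|w_k|^2$.

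*b) The inequality.* Both $v_k$ and $s_k$ are values of fixed continuous functions of $\theta$ and $x_k=(u_{0,k},\alpha_k,\beta_k)$ on the compact set $\Theta\times U\times S^2$. Let $C$ bound both functions, and write $v_k=v(\theta,x_k)$. Given $\varepsilon>0$, use uniform continuity to cut the box $U\times S^2$ into finitely many cells $E_j$, on each of which $v(\theta,\cdot)$ varies by at most $\varepsilon$ for every $\theta$.

Replace $v_k$ by the value $c$ of $v(\theta,\cdot)$ at a fixed point of its cell. The $k$th term of $R_N$ changes by $|(v_k-c)^TX_k(v_k+c)|\le2C\varepsilon|w_k|^2$, and $c$ factors out of the sum over the cell. Hence

$$\sup_\theta|R_N(\theta)|\ \le\ C^2\sum_j\bigg\|\frac1N\sum_{k\le N,\ x_k\in E_j}X_k\bigg\|+\frac{2C\varepsilon}N\sum_{k=1}^N|w_k|^2. \tag{8}$$

The strong law, applied to the entries of $\mathbf 1\{x_k\in E_j\}X_k$ and to $|w_k|^2-3$, shows that the right side tends a.s. to $6C\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $\sup_\theta|R_N|\to0$ a.s.

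*c) The conclusion.* All $d_k$ vanish at $\theta^*$, so (7) gives a.s.

$$C^{-2}Q_N(\hat\theta_N)\le2\sup_\theta|R_N(\theta)|+o(1)\to0. \tag{9}$$

If a subsequence of $\hat\theta_N$ tends to $\theta'$, then $Q_N(\theta')\to0$ along it, by the uniform continuity of $f$. Assumption 3 forces $\theta'=\theta^*$. As $\Theta$ is compact, $\hat\theta_N\to\theta^*$. $\square$

The proof needs no formula for the estimated inputs, no covering of the parameter set and no limiting cost function. The strong law is applied only to the noise and its pairwise products.

Under the conditions of Theorem 1, the linearized EIV estimator is thus consistent while the linearized OE estimator is not. This is the comparison on which [11] bases its claim of a reduced bias.

## V. EXAMPLES

### A. Unbounded weights or inputs

*Theorem 3:* Theorem 2 becomes false if either the compactness of $\Theta$ or the boundedness of the inputs is deleted from Assumption 2. In both cases a single sigmoidal neuron gives a counterexample.

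*Proof:* See appendix. $\square$

### B. The cost function without linearization

The full EIV cost is (4) with $p_k=(\hat y_k-f(\theta,u_k))/\alpha_k$. In [11, Thm. 4] it is inferred from the linearized comparison that this cost gives a smaller bias than OE at high signal-to-noise ratios. The inference overlooks a curvature term of the same order as the OE bias. That term is known from Amemiya and Fuller [1] and from Fazekas, Kukush and Zwanzig [3]. It can reverse the comparison.

*Theorem 4:* Let $f(\theta,u)=\theta\tanh u$, $\Theta=[\frac12,2]$, $\theta^*=1$ and $M=1$. Let every true input be the $u_0$ with $\tanh u_0=1/\sqrt2$, and let all noise terms be independent and equal to $\pm\sigma$ with equal probability. Then Assumptions 1–3 hold, and a.s. the limit points of the OE and full EIV estimates for $N\to\infty$ satisfy

$$\theta_{OE}=1+O(\sigma^4),\qquad\theta_{EIV}=1+\tfrac25\sigma^2+o(\sigma^2)\qquad(\sigma\to0). \tag{10}$$

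*Proof:* See appendix. $\square$

## VI. EXTENDED MODELS

*Several inputs and outputs.* Let there be $m$ outputs, and let $G_k$ be the Jacobian of $f$ with respect to $u$. Replace $\alpha_k,\beta_k$ by the square roots $A_k,B_k$ of the noise covariances, and $S$ by compact sets of positive definite matrices. The line in a) becomes an affine subspace. Its squared distance from the origin is $|V_kw_k|^2$, where $w_k$ stacks $1$, $A_k^{-1}n_{y,k}$ and $B_k^{-1}n_{u,k}$, and

$$V_k=W_k^{-1/2}\,[\,d_k,\ A_k,\ -G_kB_k\,],\qquad W_k=A_k^2+G_kB_k^2G_k^T.$$

The squared entries of $V_k$ add up to $m+d_k^TW_k^{-1}d_k$. Applying b) to each row of $V_k$, and then c), proves Theorem 2 for these systems.

*Networks of arbitrary size.* To reach (9), it suffices that the functions $f(\theta,\cdot)$ and $g(\theta,\cdot)$ be uniformly bounded and equicontinuous on $U$. Neither a topology on $\Theta$ nor the uniqueness of $\theta^*$ is used. For instance, the noiseless error $Q_N(\hat\theta_N)$ tends a.s. to zero in the class of all networks $c_0+\sum_jc_j\tanh(a_ju+b_j)$ with $|c_0|+\sum_j|c_j|(1+a_j^2)\le L$, for fixed $L$ and any number of neurons, if the true system belongs to this class.

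*Occasional large inputs.* Suppose that $f$ and $g$ are bounded and continuous on $\Theta\times\mathbb R$, as for sigmoidal networks with compact $\Theta$. Then Theorem 2 needs only that the upper density $\delta(T)$ of $\{k:|u_{0,k}|>T\}$ tend to zero as $T\to\infty$. Indeed, these indices add at most $3C^2\delta(T)$ to the upper limit in (8), and $O(\delta(T))$ to that of $|Q_N(\hat\theta_N)-Q_N(\theta')|$ in c).

## VII. CONCLUSION

Under Assumptions 1–3, the linearized EIV cost equals one, plus a weighted model error, plus a remainder that is bounded by averages of the noise alone. Strong consistency follows from the scalar strong law. Some restriction on the weights and inputs is indispensable, and the result does not imply a general ordering of the biases without linearization.

## VIII. APPENDIX

### *Proof of Theorem 1*

Part b) of the proof of Theorem 2, with $s_kv_k$ in place of $v_k$, gives a.s.

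$$L_N=Q_N+P_N+\frac1N\sum_{k=1}^N\alpha_k^2+o(1) \tag{11}$$

uniformly on $\Theta$. The functions $Q_N+P_N$ are equicontinuous, so convergence of minimizers to $\theta^*$ would imply $\min L_N-L_N(\theta^*)\to0$.

The gradients $\nabla P_N(\theta^*)$ are bounded, so along a subsequence they tend to some $h\ne0$. As $t\downarrow0$, uniformly in $N$,

$$Q_N(\theta^*-th)=O(t^2),\qquad P_N(\theta^*-th)-P_N(\theta^*)=-t\,h^T\nabla P_N(\theta^*)+o(t).$$

For a small fixed $t>0$, (11) then gives $\min L_N\le L_N(\theta^*)-t|h|^2/2$ for all large $N$ in the subsequence. This is a contradiction. $\square$

### *Proof of Theorem 3*

Take $M=1$, $N$ even, and independent noise terms equal to $\pm1$ with equal probability. The $k$th cost term is $(d_k+n_{y,k}-g_kn_{u,k})^2/(1+g_k^2)$.

Consider $N/2$ measurements with a common input, and hence common values $d$ and $g$. Let $m_y,m_u,r$ be their averages of $n_y,n_u,n_yn_u$. Their average cost is

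$$1+\frac{d^2+2d(m_y-gm_u)-2gr}{1+g^2}\ \ge\ 1-m_y^2-m_u^2-\frac{2g}{1+g^2}\,r. \tag{12}$$

By the central limit theorem, $m_y,m_u,r$ are $O_P(N^{-1/2})$ and $\Pr(r\le-N^{-3/5})\to\frac12$. Suppose that $g>0$ on a compact neighbourhood $B$ of $\theta^*$ in $\Theta$. Then there is a $\gamma>0$ such that, with probability at least $\frac12-o(1)$,

$$\text{the average cost (12) is at least }1+\gamma N^{-3/5}\text{ throughout }B. \tag{13}$$

*Unbounded weights.* Let $f=c/(1+e^{-bu})$ with $\theta=(b,c)\in(0,\infty)^2$ and $\theta^*=(1,1)$. Let the inputs alternate between $-1$ and $-2$. The ratio of the two outputs is $(1+e^{2b})/(1+e^b)$, which is strictly increasing, so Assumption 3 holds. By (13) for the two independent groups, $K_N>1$ throughout $B$ with probability at least $\frac14-o(1)$.

Now fix the data, put $c=e^{3b}$ and let $b\to\infty$. At both inputs $f\to\infty$ and $g\ge bf/2$, so $g\to\infty$ and $d/g\to0$. Every cost term tends to $n_{u,k}^2=1$, whence $\inf K_N\le1$. With probability at least $\frac14-o(1)$, therefore, $B$ contains no minimizer.

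*Unbounded inputs.* Let $f=\tanh(\theta u+\theta(1-\theta))$, $\Theta=[0,1]$, $\theta^*=1$ and $B=[\frac12,1]$. Let $u_{0,k}=0$ for odd $k$ and $u_{0,k}=k$ for even $k$. Assumption 3 holds, because the odd measurements exclude $0<\theta<1$ and the even ones exclude $\theta=0$.

For even $k$ the cost term is $1+O(|d_k|+|g_k|)=1+O(e^{-2\theta k})$. The average over even $k$ is thus $1+O(1/N)$ uniformly on $B$, and $1+O(N^{-2/3})$ at $\theta=N^{-1/3}$. At the latter point the odd measurements have $d,g=O(N^{-1/3})$, so the left side of (12) gives $K_N(N^{-1/3})=1+O_P(N^{-2/3})$. Compare this with (13) for the odd measurements. Since $N^{-2/3}=o(N^{-3/5})$, the set $B$ contains no minimizer with probability at least $\frac12-o(1)$.

In both examples even convergence in probability fails. $\square$

### *Proof of Theorem 4*

Put $t=1/\sqrt2$ and $\tau=\tanh\sigma$. Assumptions 1 and 2 are clear, and $Q_N=(\theta-1)^2/2$ gives Assumption 3. Since $\tanh(u_0\pm\sigma)=(t\pm\tau)/(1\pm t\tau)$, for small $\sigma$ the OE estimate tends a.s. to

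$$\frac{t\,E\{\tanh\hat u_k\}}{E\{\tanh^2\hat u_k\}}=1-\frac{\tau^4}{2-3\tau^2+2\tau^4}. \tag{14}$$

The full EIV cost, multiplied by $\sigma^2$, is the mean squared distance from the data to the graph of $f(\theta,\cdot)$. The data take the four values $z_0+(\pm\sigma,\pm\sigma)$, with $z_0=(u_0,t)$, and each frequency tends a.s. to $\frac14$. The scaled cost thus converges uniformly to the average $F(\theta)$ of four squared distances, and every limit point of the estimates minimizes $F$.

As $\sigma\to0$, $F$ tends uniformly to the squared distance from $z_0$ to the graph, which vanishes only at $\theta=1$. The minimizers of $F$ therefore tend to $1$, and are interior for small $\sigma$.

Let $\rho(\theta,z)$ be the signed distance from $z$ to the graph, positive above it. It is smooth near $(1,z_0)$. Since $|\nabla_z\rho|=1$, the Laplacian in $z$ satisfies $\frac12\Delta\rho^2=1+\rho\Delta\rho$. The average of a smooth function $\psi$ over the four points is $\psi(z_0)+\frac12\sigma^2\Delta\psi(z_0)+O(\sigma^4)$. With $\psi=\partial\rho^2/\partial\theta$, a minimizer satisfies

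$$0=F'(\theta)=2\rho\rho_\theta+\sigma^2(\rho_\theta\Delta\rho+\rho\Delta\rho_\theta)+O(\sigma^4), \tag{15}$$

where $\rho_\theta=\partial\rho/\partial\theta$ and all terms are evaluated at $(\theta,z_0)$.

For $\theta=1$ the graph has slope $\frac12$ and second derivative $-t$ at $z_0$. On the graph, $\Delta\rho$ is minus the signed curvature. At $(1,z_0)$ this gives

$$\rho=0,\qquad\rho_\theta=-t\,(5/4)^{-1/2},\qquad\Delta\rho=t\,(5/4)^{-3/2}.$$

As $\rho_\theta\ne0$, (15) yields $\rho=-\frac12\sigma^2\Delta\rho+O(\sigma^4)$ at the minimizer. Finally $\rho(\theta,z_0)=(\theta-1)\big(\rho_\theta(1,z_0)+o(1)\big)$, so $\theta-1=\frac25\sigma^2+o(\sigma^2)$. $\square$
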